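\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\All}{{\cal A}}
\newcommand{\At}{\mathit{At}}
\newcommand{\Tr}{\mbox{\bf t}}
\newcommand{\hh}[1]{{\cal H}^2_{#1}}
\newcommand{\vph}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mod}{\mathit{Mod}}
\newcommand{\Cn}{\mathit{Cn}}
\newcommand{\St}{\mathit{St}}
\newcommand{\pr}{\mathit{pr}}
\newcommand{\app}{\mathit{app}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Rule-by-rule translation of propositional default logic\\
into Moore's autoepistemic logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reiter's extensions and Moore's expansions are fixpoints of different
operators, and Gottlob proved that no translation that leaves facts
unchanged turns the former into the latter. We show that the obstacle
disappears when facts are translated too. In a propositional language with
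a countably infinite set of atoms, each default and each fact can be
replaced by one modal formula of that language so that, for every default
theory, the expansions of the result are {\em exactly} the extensions. We
then characterize all formalisms with countably many rules that embed in
Moore's logic in this way. For finite theories, such an embedding exists
for every McDermott--Doyle logic based on a sublogic of {\bf KD45} or of
{\bf SW5}. With auxiliary atoms, a similar translation reduces the
well-founded semantics to the Kripke--Kleene semantics. We also determine
the cost. Every exact rule-by-rule translation of default logic has
exponential size. If expansions may carry extra information in auxiliary
atoms, there is a polynomial-time rule-by-rule translation that is
one-to-one on the consistent extensions of theories with finitely many
defaults.
\end{abstract}

\section{INTRODUCTION}

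The default logic of Reiter \cite{re80} and the autoepistemic logic of
Moore \cite{mo85} are two standard accounts of reasoning from the absence
of information. A basic question about them is whether the first is a part
of the second. Can a default be read as a modal formula in such a way that
extensions become expansions?

Konolige \cite{ko88} proposed such a reading, but it matches extensions
only if the notion of an expansion is strengthened. Later embeddings used
other modal nonmonotonic logics in place of Moore's \cite{mt89,tr91}.
Gottlob \cite{go95} kept Moore's logic and translated finite default
theories as a whole, and Schwarz \cite{sc96} simplified his construction.
Gottlob also proved that there is no {\em modular} translation. Janhunen
\cite{ja99} extended this to one-to-one translations with auxiliary atoms.
Bonatti and Eiter \cite{be96} showed that the two logics express the same
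Boolean queries, a comparison that does not require extensions to be
preserved. Finally, Denecker, Marek and Truszczy\'nski \cite{dmt00}
equipped each logic with a family of semantics and showed that Konolige's
translation aligns the two families. In their framework default logic is a
fragment of autoepistemic logic, but under a new semantics of
{\em extensions} of modal theories. Moore's semantics lies elsewhere in
the family, and Gottlob's theorem has been taken to show that it differs
from Reiter's in an essential way \cite{dmt11}.

Konolige's translation has two separate features. It works {\em rule by
rule}: each default and each fact is replaced by one formula, which does
not depend on the rest of the theory. It also {\em leaves facts
unchanged}. The impossibility theorems concern the second feature. In this
paper we show that the first can be had with Moore's own semantics. We
work in a propositional language with a countably infinite set of atoms.

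Our main result is a rule-by-rule translation under which the expansions
are literally the extensions (Theorem \ref{exact}). It adds no atoms to
the language, it is correct for finite and infinite theories, and it
applies to all modal theories under the semantics of extensions of
\cite{dmt00}. A variant with auxiliary atoms matches partial extensions
with partial expansions, and the well-founded semantics with the
Kripke--Kleene semantics (Theorem \ref{family}).

The idea is as follows. A set of possible worlds is an extension if it
satisfies the rules and no larger {\em set} does. It is an expansion if
its worlds satisfy the formulas and no other {\em world} does. When there
are infinitely many atoms, one rejected world has room to encode a whole
larger set, and each rule needs to inspect only a finite part of the code.

The idea is not specific to defaults. We give necessary and sufficient
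conditions for a formalism with countably many rules to be a rule-by-rule
fragment of Moore's logic (Theorem \ref{char}). It follows that, on finite
theories, the McDermott--Doyle logics based on {\bf N}, {\bf K}, {\bf T},
{\bf K4}, {\bf S4}, {\bf S4F} and {\bf SW5} are all such fragments
(Theorem \ref{md}). They include the logics that were used in
\cite{mt89,tr91} because Moore's logic appeared unable to host defaults.

We also determine how large the formulas must be. Our translation of a
default in the first $n$ atoms mentions $2^{O(n)}$ atoms. We prove,
without complexity assumptions, that $2^{\Omega(n)}$ atoms are needed
whenever the expansion depends on the extension alone (Theorem
\ref{lower}). If the expansion may also record how the extension was
derived, there is a polynomial-time rule-by-rule translation. For theories
with finitely many defaults it is one-to-one on consistent extensions
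(Theorem \ref{poly}). The only change it makes to a fact is to write it
twice, once in a renamed alphabet.

\section{PRELIMINARIES}

Let $\At=\{p_1,p_2,\ldots\}$. Formulas are built with $\top$, $\bot$,
$\neg$, $\wedge$, $\vee$ and the modality $K$; the connectives $\supset$
and $\equiv$ are abbreviations. A formula without $K$ is {\em objective}.
The {\em rank} of a formula or a default is the largest index of an atom
in it, or $0$ if it has no atoms. We write $\All$ for the set of
interpretations of $\At$ and call its subsets {\em structures}. The symbols
$\Mod$ and $\Cn$ denote propositional models and consequences. When
auxiliary atoms are present, $\pr$ restricts interpretations and
structures to $\At$.

We identify an interpretation $I$ with an infinite binary sequence and
write $I|n$ for its prefix of length $n$. For a structure $Q$ we put
\[
Q|n=\{I|n\colon I\in Q\},\qquad Q^n=\{I\colon I|n\in Q|n\}.
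\]
The members of the sets $Q|n$, $n\geq 0$, are the {\em nodes} of $Q$. We
call $Q$ an {\em $n$-cylinder} if $Q=Q^n$, and {\em closed} if
$Q=\bigcap_n Q^n$. The closed structures are the closed sets of the
compact space $\All$. They are also the sets of models of objective
theories, and we identify them with deductively closed theories. For
closed $Q$, the {\em exit level} $k(Q,I)$ is the least $k$ with
$I\notin Q^k$. It is $\infty$ if $I\in Q$, and it is $0$ if $Q=\emptyset$.

We recall the operators of \cite{dmt00}. For structures $P,S$ and an
interpretation $I$, the truth function $\hh{(P,S),I}$ evaluates atoms in
$I$ and treats $\top,\bot,\wedge,\vee$ classically. Further:
\begin{enumerate}
\item $\hh{(P,S),I}(\neg\vph)=\neg\hh{(S,P),I}(\vph)$;
\item $\hh{(P,S),I}(K\vph)=\Tr$ if and only if $\hh{(P,S),J}(\vph)=\Tr$
for all $J\in P$.
\end{enumerate}
We say that $\vph$ is {\em true at} $(Q,I)$ if $\hh{(Q,Q),I}(\vph)=\Tr$.
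For a modal theory $T$, Moore's operator $D_T$ maps $Q$ to the set of
those $I$ such that all of $T$ is true at $(Q,I)$. Its fixpoints are the
{\em expansions} of $T$. The {\em reduct} of $\vph$ by $Q$ is the
objective formula obtained by replacing the outermost modal subformulas
with their truth values in $Q$. Since $D_T(Q)$ is the set of models of the
reducts, expansions are closed. A structure is {\em consistent} if it is
nonempty.

Let ${\cal D}^l_T(P,S)=\{I\colon \hh{(S,P),I}(\vph)=\Tr\mbox{ for all }
\vph\in T\}$. Let $D^{st}_T(S)$ be the largest fixpoint, under inclusion,
of ${\cal D}^l_T(\cdot,S)$. The fixpoints of $D^{st}_T$ are the
{\em extensions} of $T$. The fixpoints of
\[
{\cal D}_T(P,S)=({\cal D}^l_T(P,S),{\cal D}^l_T(S,P))
\quad\mbox{and}\quad
{\cal D}^{st}_T(P,S)=(D^{st}_T(S),D^{st}_T(P))
\]
are the {\em partial expansions} and the {\em partial extensions}. Pairs
are ordered by $(P,S)\preceq_{kn}(P',S')$ if $P'\subseteq P$ and
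$S\subseteq S'$. The least partial expansion is the {\em Kripke--Kleene
fixpoint}, and the least partial extension is the {\em well-founded
fixpoint}.

We write $P\models_Q\vph$ if $\hh{(Q,P),J}(\vph)=\Tr$ for all $J\in P$.

\begin{lemma}\label{basic}
Let $\vph$ be a formula of rank at most $n$ and let $T$ be a modal theory.
\begin{enumerate}
\item Whether $P\models_Q\vph$ depends only on $P|n$ and $Q|n$.
\item If $P\models_Q\vph$ and $Q'\subseteq Q$, then $P\models_{Q'}\vph$.
\item $D^{st}_T(Q)$ is the largest $P$ with $P\models_Q T$, and it is closed.
\item $Q$ is an extension of $T$ if and only if $Q$ is closed,
$Q\models_Q T$, and no closed $P\supsetneq Q$ satisfies $P\models_Q T$.
\end{enumerate}
\end{lemma}

\begin{proof}
By induction on $\vph$, the value $\hh{(Q,P),J}(\vph)$ depends only on
$Q|n$, $P|n$ and $J|n$, and is antimonotone in $Q$ and monotone in $P$.
This gives (1) and (2). The condition $P\models_Q T$ says that
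$P\subseteq{\cal D}^l_T(P,Q)$, so the first half of (3) is the
Knaster--Tarski theorem. By (1), the condition passes from $P$ to its
closure, which gives the second half. Assertion (4) follows from (3).
\end{proof}

Konolige's translation of a default
$d=\frac{\alpha\colon\beta_1,\ldots,\beta_l}{\gamma}$ is
\[
m(d)=K\alpha\wedge\neg K\neg\beta_1\wedge\ldots\wedge\neg K\neg\beta_l
\supset\gamma .
\]
Thus $P\models_Q m(d)$ says that if $\alpha$ holds throughout $P$ and each
$\beta_i$ holds somewhere in $Q$, then $\gamma$ holds throughout $P$.
Reiter's extensions of a default theory $(D,W)$ are the extensions of the
modal theory $W\cup\{m(d)\colon d\in D\}$ \cite[Theorems 4.4 and
5.1]{dmt00}. The members of $W$ are called {\em facts}.

A {\em rule-by-rule translation} assigns one modal formula $\tau(x)$ to
each item $x$ of a source formalism, be it a default, a fact or a modal
formula. A theory $\Delta$ is translated into
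$\tau(\Delta)=\{\tau(x)\colon x\in\Delta\}$.

We recall the argument of Gottlob and Janhunen, to show what it depends
on. Let $D=\{\frac{p\colon\top}{q},\frac{p\supset q\colon\top}{p}\}$. For
$W$ equal to $\{p\}$, $\{p\supset q\}$ or $\{p,p\supset q\}$, the only
extension of $(D,W)$ is $\Cn(\{p,q\})$. For $W=\emptyset$ it is
$\Cn(\emptyset)$. Suppose that, for some $T$ and all $W$, the map $\pr$ is
a bijection from the expansions of $T\cup W$ onto the extensions of
$(D,W)$. The expansions of $T\cup\{p\}$ and $T\cup\{p\supset q\}$ are both
expansions of $T\cup\{p,p\supset q\}$, so they are the same structure $Q$.
Then
\[
D_T(Q)\cap\Mod(p)=Q=D_T(Q)\cap\Mod(p\supset q).
\]
As $p\vee(p\supset q)$ is a tautology, $Q$ is an expansion of $T$, a
contradiction. The last step needs the facts to be left unchanged.

\section{EXTENSIONS VERSUS EXPANSIONS}

We first let a world outside $Q$ encode a closed superset of $Q$. We use
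the familiar description of a closed set by its tree of nodes \cite{ke95}.
The coded tree agrees with that of $Q$ below the exit level of the world.
From there on it is read from the remaining bits of the world.

For a binary string $s$, let $\pi_s$ be the conjunction of literals that
says that $s$ is a prefix of the current interpretation. Let
\[
q_s=\neg K\neg\pi_s,\qquad o_j=\bigvee_{|s|=j}(\pi_s\wedge\neg q_s).
\]
At $(Q,I)$, the formula $q_s$ says that $s$ is a node of $Q$, and $o_j$
says that $j\geq k(Q,I)$.

Let $h_s$ be the atom whose index has the binary expansion $1s$. These
atoms are distinct, and the index of $h_s$ exceeds $|s|$. We put
\[
e_{s0}=h_{s0}\vee\neg h_{s1},\qquad e_{s1}=h_{s1}.
\]
These formulas choose the children of a node, and have two properties.
\begin{description}
\item[(C1)] $e_{s0}\vee e_{s1}$ is a tautology.
\item[(C2)] Let $s$ be a node of $P$. If, for $b=0,1$, the atom $h_{sb}$
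is true exactly when $sb$ is a node of $P$, then the same holds for
$e_{sb}$.
\end{description}
Now let $f_s=\top$ for the empty string $s$, and let
\begin{equation}\label{fs}
f_{sb}=f_s\wedge\bigl(q_{sb}\vee(\pi_{sb}\wedge q_s)\vee
(o_{|sb|}\wedge e_{sb})\bigr).
\end{equation}
Let $F(Q,I)$ be the closed set of all $J$ such that $f_s$ is true at
$(Q,I)$ for every prefix $s$ of $J$.

\begin{lemma}\label{code}
Let $Q$ be closed.
\begin{enumerate}
\item A string $s$ is a node of $F(Q,I)$ if and only if $f_s$ is true at
$(Q,I)$.
\item If $I\in Q$, then $F(Q,I)=Q$.
\item The structures $F(Q,I)$ with $I\notin Q$ are exactly the closed
proper supersets of $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $k=k(Q,I)$ and let $\cal T$ be the set of strings $s$ with $f_s$ true
at $(Q,I)$. This set is closed under prefixes and contains all nodes of
$Q$. Its members of length less than $k$ are nodes of $Q$. For the empty
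string, this holds because $k>0$ implies $Q\neq\emptyset$. For
$|sb|<k$, the third disjunct in (\ref{fs}) is false, and the second implies
that $sb$ is a prefix of $I$ of length less than $k$.

Every $s\in\cal T$ has a child in $\cal T$. If $|s|<k$, this is because $s$
is a node of $Q$, and otherwise it follows from (C1). This proves (1). The
case $k=\infty$ gives (2).

Let $k$ be finite. Then $I|k\in\cal T$, trivially if $k=0$ and by the second
disjunct otherwise. Since $I|k$ is not a node of $Q$, we get
$F(Q,I)\supsetneq Q$.

Conversely, let $P\supsetneq Q$ be closed and let $k$ be least with
$P|k\neq Q|k$. Choose $I$ so that $I|k\in P|k\setminus Q|k$ and so that,
for $|s|\geq k$, the atom $h_s$ is true in $I$ exactly when $s$ is a node
of $P$. This is possible because these atoms have indices greater than
$k$. Then $k(Q,I)=k$. We show by induction on length that $\cal T$ is the
set of nodes of $P$. This is clear for the empty string and for lengths
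less than $k$. Let $|sb|\geq k$. If $s$ is not a node of $P$, then $sb$ is
in neither set. Suppose that $s$ is a node of $P$. The first disjunct in
(\ref{fs}) implies that $sb$ is a node of $P$. So does the second, which
forces $sb=I|k$. By (C2), the third is equivalent to $sb$ being a node of
$P$. Hence $F(Q,I)=P$.
\end{proof}

Given $n$, a set $U\subseteq\{0,1\}^n$ and formulas $\xi_s$, we write
$\xi[U]$ for the conjunction of the $\xi_s$ with $s\in U$ and the
$\neg\xi_s$ with $s\in\{0,1\}^n\setminus U$. For a modal formula $\vph$ of
rank $n$, we define
\[
\tau(\vph)=\bigvee\bigl\{\,f[P|n]\wedge q[Q|n]\ \colon\
P\models_Q\vph\,\bigr\}.
\]
This is a finite disjunction without nested modalities, and it can be
computed from $\vph$.

For default theories there is a shorter form. For an objective formula
$\alpha$ of rank $n$, let $\Box\alpha$ be the conjunction of the formulas
$\neg f_s$ over all $s\in\{0,1\}^n$ that falsify $\alpha$. It says that
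$\alpha$ holds throughout $F(Q,I)$, and its length is $2^{O(n)}$. We put
$\tau_0(\vph)=\Box\vph$ for a fact $\vph$, and
\[
\tau_0\Bigl(\frac{\alpha\colon\beta_1,\ldots,\beta_l}{\gamma}\Bigr)=
\Box\alpha\wedge\neg K\neg\beta_1\wedge\ldots\wedge\neg K\neg\beta_l
\supset\Box\gamma .
\]

\begin{theorem}\label{exact}
Over the countably infinite set of atoms $\At$:
\begin{enumerate}
\item For every modal theory $T$, the expansions of $\tau(T)$ are exactly
the extensions of $T$.
\item For every default theory $(D,W)$, the expansions of
$\tau_0(D\cup W)$ are exactly Reiter's extensions of $(D,W)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Expansions and extensions are closed, so let $Q$ be closed. By Lemmas
\ref{basic}(1) and \ref{code}(1), the formula $\tau(\vph)$ is true at
$(Q,I)$ if and only if $F(Q,I)\models_Q\vph$. Therefore
\[
D_{\tau(T)}(Q)=\{I\colon F(Q,I)\models_Q T\}.
\]
By Lemma \ref{code}(2), this set includes $Q$ if and only if
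$Q\models_Q T$; for $Q=\emptyset$ both statements are true. By Lemma
\ref{code}(3), it is included in $Q$ if and only if no closed
$P\supsetneq Q$ satisfies $P\models_Q T$. Lemma \ref{basic}(4) now gives
(1). For closed $Q$, the formula $\tau_0(d)$ is true at $(Q,I)$ if and
only if $F(Q,I)\models_Q m(d)$, and similarly for facts. Hence the same
argument gives (2).
\end{proof}

The formula $\tau_0(d)$ has the shape of the translations of defaults into
the bimodal logics of Lin and Shoham \cite{ls92} and Lifschitz
\cite{li94}. There $\Box$ is a second modality, with a minimality
condition built into the semantics. Here it is an abbreviation in Moore's
language. The argument of Gottlob and Janhunen does not apply, because
$\Box p\vee\Box(p\supset q)$ is not valid. The proof also covers
disjunctive defaults \cite{glpt91}: a consequent
$\gamma_1|\ldots|\gamma_j$, with $j\geq1$, becomes
$\Box\gamma_1\vee\ldots\vee\Box\gamma_j$.

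It is asked in \cite{dmt00} whether the extensions of a modal theory are
its $\cal S$-expansions in the sense of McDermott and Doyle, for some
modal logic $\cal S$. Taken literally, the question has an easy negative
answer. The theories $\{p\}$ and $\{Kp\supset p,\neg Kp\supset p\}$ are
propositionally equivalent, so they have the same $\cal S$-expansions, but
only the first has an extension. Theorem \ref{exact} shows that, for
consistent extensions, the answer is positive up to a rule-by-rule
translation. Indeed, the consistent expansions of a theory are its
consistent {\bf KD45}-expansions \cite{sh90}.

With auxiliary atoms the correspondence extends to the remaining semantics
of \cite{dmt00}.

\begin{theorem}\label{family}
There is a computable rule-by-rule translation $\kappa$, with auxiliary
atoms, such that for every modal theory $T$ over $\At$ the map
$(X,Y)\mapsto(\pr(X),\pr(Y))$ is a $\preceq_{kn}$-isomorphism from the
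partial expansions of $\kappa(T)$ onto the partial extensions of $T$. It
matches expansions with extensions, and the Kripke--Kleene fixpoint of
$\kappa(T)$ with the well-founded fixpoint of $T$.
\end{theorem}

\begin{proof}
In this proof the $h_s$ are new atoms. Let $g_s=\top$ for the empty
string, and let $g_{sb}=g_s\wedge(\pi_{sb}\vee e_{sb})$. Let $I$ be an
interpretation of the enlarged language. By (C1), the strings $s$ with
$g_s$ true in $I$ are the nodes of a closed structure $G(I)\subseteq\All$,
and $\pr(I)\in G(I)$. By (C2), every pair $(J,P)$ with $P$ closed and
$J\in P$ is of the form $(\pr(I),G(I))$.

For $\vph$ of rank $n$, let
\[
\kappa(\vph)=\bigvee\Bigl\{\,g[P|n]\wedge K\bigvee_{s\in Q|n}\pi_s\ \colon\
P\models_Q\vph\,\Bigr\}.
\]
Under $\hh{(X,Y),I}$, the modal conjunct says that
$\pr(X)|n\subseteq Q|n$. So, by Lemma \ref{basic}(1) and (2),
$\hh{(X,Y),I}(\kappa(\vph))=\Tr$ if and only if
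$G(I)\models_{\pr(X)}\vph$.

Let $L(Q)=\{I\colon G(I)\models_Q T\}$. The map $L$ is antimonotone. The
set $\pr(L(Q))$ is the union of the closed $P$ with $P\models_Q T$, which
is $D^{st}_T(Q)$ by Lemma \ref{basic}(3). Put $\Pi(X,Y)=(\pr(X),\pr(Y))$
and $\Lambda(P,S)=(L(S),L(P))$. Then
\[
{\cal D}_{\kappa(T)}=\Lambda\circ\Pi,\qquad
{\cal D}^{st}_T=\Pi\circ\Lambda .
\]
Hence $\Pi$ and $\Lambda$ are mutually inverse bijections between the two
sets of fixpoints. Both are $\preceq_{kn}$-monotone and preserve pairs
with equal components. All the assertions follow.
\end{proof}

\section{FRAGMENTS OF AUTOEPISTEMIC LOGIC}

We now ask which formalisms can take the place of default logic in Theorem
\ref{exact}. By a {\em formalism} we mean a countable set $\cal R$ of
{\em rules}, together with a map $\sigma$ that assigns to each
$\Delta\subseteq\cal R$ a set of closed structures over $\At$. It is a
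{\em fragment} of Moore's logic if there is a rule-by-rule translation
$\tau$, into modal formulas over $\At$, such that $\sigma(\Delta)$ is
always the set of expansions of $\tau(\Delta)$.

Most nonmonotonic logics accept a belief set if it satisfies the rules and
can be derived from them, with the belief set itself as the context. We
describe this pattern abstractly. A {\em local presentation} of a
formalism consists of:
\begin{itemize}
\item a natural number $r(d)$ for each rule $d$; for finite $\Delta$ we
write $r(\Delta)$ for the largest of these numbers, with $r(\emptyset)=0$;
\item a relation $Q\models d$ between closed structures and rules, which
always holds for $Q=\emptyset$;
\item for each finite $\Delta$ and each closed $Q\models\Delta$, a
structure $O_\Delta(Q)\supseteq Q$, representing what $\Delta$ derives in
the context $Q$.
\end{itemize}
For infinite $\Delta$ with $Q\models\Delta$, let $O_\Delta(Q)$ be the
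intersection of the $O_{\Delta_0}(Q)$ over all finite
$\Delta_0\subseteq\Delta$. We require the following conditions. In the
first three, the sets of rules are finite.
\begin{description}
\item[(L1)] $O_\emptyset(Q)=\All$. If $\Delta\subseteq\Delta'$ and
$Q\models\Delta'$, then $O_{\Delta'}(Q)\subseteq O_\Delta(Q)$.
\item[(L2)] Whether $Q\models d$ depends only on $Q|r(d)$. The structure
$O_\Delta(Q)$ is an $r(\Delta)$-cylinder and depends only on
$Q|r(\Delta)$.
\item[(L3)] If $Q\models\Delta\cup\{d\}$ and
$O_\Delta(Q)\subseteq Q^{r(d)}$, then
$O_{\Delta\cup\{d\}}(Q)=O_\Delta(Q)$.
\item[(L4)] For every $\Delta$, we have $Q\in\sigma(\Delta)$ if and only
if $Q\models\Delta$ and $O_\Delta(Q)=Q$.
\end{description}
Condition (L3) says that a satisfied rule is redundant once all beliefs
within its scope have been derived. Rules are otherwise free to interact.
In Moore's logic, by contrast, $D_{T\cup T'}(Q)=D_T(Q)\cap D_{T'}(Q)$. The
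next result shows that this restriction costs no expressive power.

\begin{theorem}\label{char}
A formalism with countably many rules is a fragment of Moore's logic if
and only if it has a local presentation.
\end{theorem}

\begin{proof}
Given $\tau$, let $r(d)$ be the rank of $\tau(d)$, let $Q\models d$ mean
$Q\subseteq D_{\{\tau(d)\}}(Q)$, and let $O_\Delta=D_{\tau(\Delta)}$.
Conditions (L1), (L2) and (L4) are immediate. If $Q\models d$, then
$D_{\{\tau(d)\}}(Q)$ is an $r(d)$-cylinder that includes $Q$, so it
includes $Q^{r(d)}$. This gives (L3).

Conversely, let a local presentation be given. The conditions remain true
when the numbers $r(d)$ are increased. So we may list the rules as
$d_1,d_2,\ldots$ and assume that the numbers $r_i=r(d_i)$ are strictly
increasing. A world outside $Q$ will now encode a set of rules that fails
to derive $Q$.

Let $Q$ be closed, let $I\in\All$ and let $k=k(Q,I)$. We define sets
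$\Gamma_i$, starting with $\Gamma_0=\emptyset$. We put
$\Gamma_i=\Gamma_{i-1}\cup\{d_i\}$ if $Q\models d_i$ and one of the
following holds:
\begin{enumerate}
\item[(a)] $r_i<k$;
\item[(b)] $r_i\geq k$, the atom $p_{r_i+1}$ is true in $I$, and
$O_{\Gamma_{i-1}\cup\{d_i\}}(Q)\not\subseteq Q^k$.
\end{enumerate}
Otherwise $\Gamma_i=\Gamma_{i-1}$. Let $\Gamma(Q,I)=\bigcup_i\Gamma_i$.

By (L2) and induction, $\Gamma_i$ depends only on $Q|r_i$ and
$I|(r_i+1)$. Let $\tau(d_i)$ be the disjunction of the finitely many
formulas $q[Q|r_i]\wedge\pi_{I|(r_i+1)}$ for which $d_i\in\Gamma(Q,I)$.
For closed $Q$ we obtain
\[
D_{\tau(\Delta)}(Q)=\{I\colon\Delta\subseteq\Gamma(Q,I)\}.
\]
If $I\in Q$, then $\Gamma(Q,I)$ consists of all rules satisfied by $Q$.
Hence $Q\subseteq D_{\tau(\Delta)}(Q)$ if and only if $Q\models\Delta$.
Assume that $Q\models\Delta$. By (L4), it remains to prove that
$O_\Delta(Q)\neq Q$ if and only if $\Delta\subseteq\Gamma(Q,I)$ for some
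$I\notin Q$. For finite $k$, let $B_k$ be the finite set of rules $d$ with
$Q\models d$ and $r(d)<k$.

Suppose that $I\notin Q$ and $\Delta\subseteq\Gamma(Q,I)$, and let
$k=k(Q,I)$. We claim that $I\in O_{B_k}(Q)$. If $k=0$, then $B_k$ is empty
and (L1) applies. If $k>0$, then $O_{B_k}(Q)$ is a $(k-1)$-cylinder that
includes $Q$, and $I\in Q^{k-1}$. Thus $O_{B_k}(Q)\not\subseteq Q^k$. The
construction adds the rules of $B_k$ first, and the test in (b) preserves
this non-inclusion. So the sets $O_{\Gamma_i}(Q)\setminus Q^k$ are
nonempty, closed and decreasing. By compactness they have a common
element, and it belongs to $O_\Delta(Q)\setminus Q$.

Suppose now that $O_\Delta(Q)\neq Q$. Let $k$ be least with
$O_\Delta(Q)\not\subseteq Q^k$ and take $J\in O_\Delta(Q)\setminus Q^k$.
Then $k(Q,J)=k$. We claim that $J\in O_{\Delta_0\cup B_k}(Q)$ for every
finite $\Delta_0\subseteq\Delta$. For $k=0$ this is clear. For $k>0$ we
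have $O_\Delta(Q)\subseteq Q^{k-1}$. By compactness,
$O_{\Delta_1}(Q)\subseteq Q^{k-1}$ for some finite $\Delta_1$ with
$\Delta_0\subseteq\Delta_1\subseteq\Delta$. Applying (L3) once for each
rule of $B_k$, we get $O_{\Delta_1\cup B_k}(Q)=O_{\Delta_1}(Q)$. This set
contains $J$, and the claim follows from (L1).

Choose $I$ so that $I|k=J|k$ and so that, for $r_i\geq k$, the atom
$p_{r_i+1}$ is true in $I$ exactly when $d_i\in\Delta$. Then $k(Q,I)=k$,
and every $\Gamma_i$ is a subset of $\Delta\cup B_k$. By the claim, each
$d_i\in\Delta$ with $r_i\geq k$ passes the test in (b). The other rules of
$\Delta$ are added by (a). Hence $\Delta\subseteq\Gamma(Q,I)$ and
$I\notin Q$.
\end{proof}

We apply the theorem to the scheme of McDermott and Doyle
\cite{md80,mc82}. Let $\cal S$ be a set of modal formulas closed under
substitution. It need not be a normal or a decidable logic. A formula is
{\em derivable} from a theory if it can be obtained from that theory,
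$\cal S$ and the propositional tautologies by modus ponens and
necessitation. A set $E$ is an {\em $\cal S$-expansion} of $T$ if it is
the set of formulas derivable from $T\cup\{\neg K\psi\colon\psi\notin
E\}$.

Let $\St(Q)$ be the set of formulas true at $(Q,I)$ for all $I\in Q$, and
let $N(Q)=\{\neg K\psi\colon\psi\notin\St(Q)\}$. Every $\cal S$-expansion
is of the form $\St(Q)$ for a unique closed $Q$. The logics {\bf KD45} and
{\bf SW5} are contained in {\bf S5}. They are valid in every frame that
consists of a nonempty cluster and one further world that sees the
cluster, this world being irreflexive for {\bf KD45} and reflexive for
{\bf SW5}. For these facts see \cite{mt93}.

\begin{theorem}\label{md}
Let $\cal S$ be contained in {\bf KD45} or in {\bf SW5}. There is a
rule-by-rule translation $\tau_{\cal S}$, over $\At$, such that for every
finite modal theory $T$ and every closed $Q$, the set $\St(Q)$ is an
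$\cal S$-expansion of $T$ if and only if $Q$ is an expansion of
$\tau_{\cal S}(T)$.
\end{theorem}

\begin{proof}
We begin with four observations.

(i) {\em If $T\subseteq\St(Q)$, then everything derivable from
$T\cup N(Q)$ is in $\St(Q)$.} This holds because $\cal S$ is contained in
{\bf S5}.

(ii) {\em If all objective members of $\St(Q)$ of rank at most $n$ are
derivable from $T\cup N(Q)$, then so is every $\vph\in\St(Q)$ of rank at
most $n$.} We use induction on modal depth. Let $K\psi$ be an outermost
modal subformula of $\vph$. If $\psi\in\St(Q)$, then $K\psi$ is derivable
by the induction hypothesis and necessitation. Otherwise
$\neg K\psi\in N(Q)$. So $\vph$ is derivably equivalent to its reduct,
which is an objective member of $\St(Q)$.

(iii) {\em If $T$ has rank at most $n$ and $\St(Q)$ is an
$\cal S$-expansion of $T$, then $Q=Q^n$.} Let $J\in Q^n$, and take
$I\in Q$ with $I|n=J|n$. Consider the Kripke model with cluster $Q$ and a
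further world with valuation $J$, on the frame described above that
validates $\cal S$. By induction, the further world agrees with $I$ on all
formulas of rank at most $n$. So $T$ holds in every world. The same is
true of $N(Q)$, since every world sees the cluster. Hence $\St(Q)$ holds
in the further world, and $J\in Q$.

(iv) {\em Let $T$ and $\vph$ have rank at most $n$, and let $X$ and $Y$ be
clopen structures with $X|n=Y|n$. If $\vph$ is derivable from
$T\cup N(X)$, then it is derivable from $T\cup N(Y)$.} Any two nonempty
clopen subsets of $\All$ are homeomorphic. Applying this separately to
each prefix in $X|n$, we get a continuous map $\eta\colon\All\to\All$ that
preserves the first $n$ bits, maps $Y$ onto $X$, and is the identity
outside $Y$. Let $\theta$ be the substitution that fixes $p_1,\ldots,p_n$
and replaces every other $p_i$ with an objective formula true in $I$
exactly when $p_i$ is true in $\eta(I)$. For $I\in Y$, the formula
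$\theta\psi$ is true at $(Y,I)$ if and only if $\psi$ is true at
$(X,\eta(I))$. So $\theta$ maps $N(X)$ into $N(Y)$, and we can apply it to
the derivation.

We now define a local presentation whose rules are the modal formulas. Let
$r(\vph)$ be the rank of $\vph$, and let $Q\models\vph$ mean
$\vph\in\St(Q)$. For finite $T$ with $Q\models T$ and $n=r(T)$, let
$O_T(Q)$ be the set of models of the objective formulas of rank at most
$n$ that are derivable from $T\cup N(Q^n)$. By (i), $O_T(Q)\supseteq Q$.
Since $N(Q^0)\subseteq N(\All)$, (i) also gives $O_\emptyset(Q)=\All$. The
rest of (L1) follows from (iv), applied to $Q^{r(T)}$ and $Q^{r(T')}$ for
$T\subseteq T'$. Condition (L2) is clear.

For (L3), let $Q\models T\cup\{\vph\}$ and
$O_T(Q)\subseteq Q^{r(\vph)}$. If $r(\vph)\leq n$, then $\vph$ is
derivable from $T\cup N(Q^n)$ by (ii), so adding it changes nothing. If
$r(\vph)>n$, then $O_{T\cup\{\vph\}}(Q)$ is an $r(\vph)$-cylinder that
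includes $Q$. So it includes $O_T(Q)$, and equality follows from (L1).

Define $\sigma$ by (L4), and let $\tau_{\cal S}$ be the translation given
by Theorem \ref{char}. Let $T$ be finite, with $n=r(T)$. If
$Q\in\sigma(T)$, then $Q=O_T(Q)$ is an $n$-cylinder, and all objective
members of $\St(Q)$ are derivable from $T\cup N(Q)$. By (i) and (ii),
$\St(Q)$ is an $\cal S$-expansion of $T$. Conversely, if $\St(Q)$ is an
$\cal S$-expansion of $T$, then $Q\models T$, and (iii) gives
$O_T(Q)=Q^n=Q$.
\end{proof}

\section{A LOWER BOUND}

The formula $\tau_0(d)$ can be exponentially longer than $d$. We show that
this cannot be avoided, even for normal defaults built from clauses.

Fix $n\geq1$ and let $z=p_{n+1}$. A {\em subcube} of $\{0,1\}^n$ is a set
$C$ defined by a consistent conjunction $\chi_C$ of literals in
$p_1,\ldots,p_n$. Let $\gamma_C$ be the clause $z\vee\neg\chi_C$. Let
$D_n$ consist of the defaults
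\[
d_0=\frac{\top\colon z}{z},\qquad
a_s=\frac{\gamma_{\{s\}}\colon z}{z},\qquad
b_C=\frac{\top\colon\gamma_C}{\gamma_C},
\]
where $s\in\{0,1\}^n$ and $C$ is a subcube. Each has $O(n)$ symbols.

We use the small-set expansion theorem, a consequence of Bonami's
hypercontractive inequality \cite[Section 9.5]{od14}. Let $\mu$ be the
uniform measure on $\{0,1\}^n$. Let $s$ be uniform, and let $s'$ be
obtained by independently keeping each bit of $s$ with probability $1/2$
and replacing it with a uniform bit otherwise. Then, for every
$V\subseteq\{0,1\}^n$,
\begin{equation}\label{sse}
\Pr[s\in V\mbox{ and }s'\in V]\leq\mu(V)^{4/3}.
\end{equation}

\begin{theorem}\label{lower}
Let $\tau$ be a rule-by-rule translation of $D_n$ into modal formulas over
any set of atoms. Suppose that there is a structure $Z$ such that, for all
$D\subseteq D_n$, $Z$ is an expansion of $\tau(D)$ if and only if
$\Cn(\{z\})$ is an extension of $(D,\emptyset)$. Then some formula
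$\tau(d)$ contains at least $2^{n/14-2}$ distinct atoms.
\end{theorem}

\begin{proof}
All consequents in $D_n$ follow from $z$, and all justifications are
consistent with $z$. So $\Cn(\{z\})$ is an extension of $(D,\emptyset)$ if
and only if $z$ can be derived with the defaults of $D$ used as inference
rules.

Let $R_d$ be the reduct of $\tau(d)$ by $Z$. Taking $D=\{d_0\}$ and
$D=\{d_0,d\}$, we see that $Z=\Mod(R_{d_0})\subseteq\Mod(R_d)$. Hence $D$
fails to derive $z$ if and only if
$\{\neg R_{d_0}\}\cup\{R_d\colon d\in D\}$ is satisfiable. Put
$X_s=R_{a_s}\wedge\neg R_{d_0}$ and $Y_C=R_{b_C}$.

Let $A$ be a nonempty set of points and $\cal C$ a set of subcubes. The
clauses $\gamma_C$, $C\in\cal C$, entail $\gamma_{\{s\}}$ if and only if
$s\in\bigcup\cal C$. If they entail no $\gamma_{\{s\}}$ with $s\in A$,
they do not entail $z$ either. Therefore
\begin{equation}\label{sat}
\{X_s\colon s\in A\}\cup\{Y_C\colon C\in{\cal C}\}\mbox{ is satisfiable}
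\iff A\cap\textstyle\bigcup{\cal C}=\emptyset .
\end{equation}

Let $w$ be twice the largest number of atoms in a formula $\tau(d)$. Each
$X_s$ and each $Y_C$ has at most $w$ atoms, and $w\geq1$ by (\ref{sat}).
For an atom $x$, let $V_x$ be the set of points $s$ such that $x$ occurs
in $X_s$. Then $\sum_x\mu(V_x)\leq w$. Call $x$ {\em heavy} if
$\mu(V_x)>(4w^2)^{-3}$, and {\em light} otherwise. There are at most
$64w^7$ heavy atoms. Call a subcube $C$ {\em good} if it contains a point
$s$ such that $X_s$ and $Y_C$ share only heavy atoms, and {\em bad}
otherwise.

We first find many disjoint good subcubes. Let $\mu_C$ be the uniform
measure on $C$. A bad subcube $C$ is covered by at most $w$ sets $V_x$
with $x$ light. By the Cauchy--Schwarz inequality,
$\sum_{x\ {\rm light}}\mu_C(V_x)^2\geq1/w$. Choose $C$ at random by fixing
each coordinate, independently and with probability $1/2$, to a uniform
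value. Two independent uniform points of $C$ are then distributed as
$(s,s')$ in (\ref{sse}). Taking expectations, we get
\[
\frac{\Pr[C\mbox{ is bad}]}{w}\leq\sum_{x\ {\rm light}}\mu(V_x)^{4/3}
\leq\frac{1}{4w^2}\cdot w .
\]
So $C$ is bad with probability at most $1/4$. With probability at least
$1/2$, at least $n/2$ coordinates are fixed. Hence there is a set of at
least $n/2$ coordinates such that at least half of the subcubes that fix
exactly these coordinates are good. We obtain pairwise disjoint good
subcubes $C_1,\ldots,C_t$ with $t\geq2^{n/2-1}$. Let $s_i\in C_i$ be
points that witness their goodness.

For each proper subset $B$ of $\{1,\ldots,t\}$, the set
$\{X_{s_i}\colon i\notin B\}\cup\{Y_{C_i}\colon i\in B\}$ has a model
$M_B$, by (\ref{sat}). Suppose that $B\neq B'$ and that $M_B$ and $M_{B'}$
agree on the heavy atoms. We may assume that there is $i\in B\setminus
B'$. Then $M_B$ satisfies $Y_{C_i}$, $M_{B'}$ satisfies $X_{s_i}$, and the
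two models agree on the atoms shared by these formulas. So
$X_{s_i}\wedge Y_{C_i}$ is satisfiable, contrary to (\ref{sat}).

It follows that $2^t-1\leq2^{64w^7}$, so $t\leq64w^7$. Thus
$w^7\geq2^{n/2-7}$ and $w/2\geq2^{n/14-2}$.
\end{proof}

The hypothesis holds for every translation whose expansions are exactly
the extensions. So the bound $2^{O(n)}$ on the number of atoms in
$\tau_0(d)$, for $d$ of rank $n$, is optimal up to the constant in the
exponent. The theorem also shows that the infinite supply of atoms is
needed. Over a sufficiently large finite set of atoms, no exact
rule-by-rule translation exists.

\section{A POLYNOMIAL TRANSLATION}

Theorem \ref{lower} uses one structure $Z$ for all theories with the same
extension. We escape it by letting the expansion record when each default
is applied. Numbering the steps of a derivation is a known device
\cite{bd94,ja06}, and so is the use of renamed copies of the alphabet
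(see \cite{lb07}). The difficulty here is that the formula for a default
may not depend on the number of other defaults. We therefore fit the whole
derivation into one unit of time, and let each default measure time with a
precision that depends only on its own length.

Encode defaults as distinct nonempty binary strings, and let $|d|$ be the
length of the code of $d$. Put $n_d=2|d|+2$ and $\eps_d=2^{-n_d}$. Summing
over all defaults,
\begin{equation}\label{kraft}
\sum_d\eps_d\leq\sum_{j\geq1}2^j\cdot2^{-2j-2}=1/4 .
\end{equation}

We use three kinds of auxiliary atoms: a copy $p'_i$ of each $p_i$, clock
atoms $u_1,u_2,\ldots$, and atoms $x_{d,1},\ldots,x_{d,n_d}$ for each
default $d$. We write $\vph'$ for the copy of an objective formula $\vph$.
Let $x_d$ and $c_d$ be the integers with binary digits
$x_{d,1}\ldots x_{d,n_d}$ and $u_1\ldots u_{n_d}$, most significant digit
first. The comparisons of these integers that appear below are expressed
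by objective formulas of size polynomial in $n_d$.

For $d=\frac{\alpha\colon\beta_1,\ldots,\beta_l}{\gamma}$, let
$\app_d=K\alpha\wedge\neg K\neg\beta_1\wedge\ldots\wedge\neg
K\neg\beta_l$. Let $\psi_d$ be the conjunction of the formulas
\begin{align}
&x_{d,i}\equiv Kx_{d,i}\qquad(1\leq i\leq n_d),\label{r1}\\
&\app_d\supset\bigl(\gamma\wedge(c_d>x_d\supset\gamma')\bigr),\label{r2}\\
&\app_d\supset K(c_d\geq x_d\supset\alpha'),\label{r3}\\
&x_d>0\supset\bigl(\app_d\wedge\neg K(c_d\geq x_d-1\supset\alpha')\bigr).
\label{r4}
\end{align}
Formula (\ref{r1}) guesses a starting time for $d$. By (\ref{r2}), the
copy of the consequent becomes available one tick later. Formulas
(\ref{r3}) and (\ref{r4}) say that $d$ starts at the first tick at which
the copy of its prerequisite is available. We put
\[
\rho(d)=(\neg K\bot\supset\psi_d),\qquad
\rho(\vph)=\vph\wedge\vph'\ \mbox{ for a fact $\vph$}.
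\]

\begin{theorem}\label{poly}
The rule-by-rule translation $\rho$ is computable in polynomial time. If
$D$ is finite, then $\pr$ is a bijection from the consistent expansions of
$\rho(D\cup W)$ onto the consistent extensions of $(D,W)$. If, in
addition, every default in $D$ has at least one justification, then $\pr$
is a bijection from all expansions onto all extensions.
\end{theorem}

\begin{proof}
The time bound is clear. We write $\alpha_d$ and $\gamma_d$ for the
prerequisite and the consequent of $d$. A default is {\em applicable} in a
theory $E$ if $E$ contains its prerequisite and does not contain the
negation of any of its justifications. We use the following standard
characterization \cite{re80,mt93}. Let $G$ be the set of defaults of $D$
applicable in $E$. Then $E$ is an extension if and only if
$E=\Cn(W\cup\{\gamma_d\colon d\in G\})$ and $G$ is {\em grounded}, that
is, it can be ordered so that each prerequisite follows from $W$ and the
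earlier consequents.

A {\em schedule} $(G,y)$ consists of a set $G\subseteq D$ and integers
$0\leq y_d<2^{n_d}$ for $d\in D$, with $y_d=0$ for $d\notin G$. A default
$d\in G$ {\em starts} at time $y_d\eps_d$ and {\em ends} at time
$(y_d+1)\eps_d$. Let $E=\Cn(W\cup\{\gamma_d\colon d\in G\})$. Define $E_t$
in the same way, using only the defaults of $G$ that end by time $t$. Call
the schedule {\em correct} if:
\begin{itemize}
\item $E$ is consistent and $G$ is the set of defaults applicable in $E$;
\item for each $d\in G$, $y_d$ is the least $j\geq0$ with
$\alpha_d\in E_{j\eps_d}$.
\end{itemize}

{\em Expansions and correct schedules.} Let $Q_{G,y}$ be the set of
models of $\rho(W)$, of $x_d=y_d$ for $d\in D$, and of
$\gamma_d\wedge(c_d>y_d\supset\gamma'_d)$ for $d\in G$. Then
$\pr(Q_{G,y})=\Mod(E)$. If $E$ is consistent and $0\leq j<2^{n_d}$, then
\begin{equation}\label{clock}
K(c_d\geq j\supset\alpha'_d)\mbox{ holds in }Q_{G,y}
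\iff\alpha_d\in E_{j\eps_d}.
\end{equation}
To see this, set the clock atoms to the terminating binary expansion of
$t=j\eps_d$. Among the settings with $c_d\geq j$, this one minimizes
$c_{d'}$ for every default $d'$, so it puts the fewest constraints on the
copied atoms. It gives $c_{d'}=\lfloor t/\eps_{d'}\rfloor$, which exceeds
$y_{d'}$ exactly when $d'$ ends by time $t$. So the copied atoms range
over the models of $E_t$, and (\ref{clock}) follows.

Let $Q$ be a consistent expansion. The reduct of (\ref{r1}) fixes $x_d$,
so $x_d$ has a constant value $y_d$ on $Q$. Let $G$ be the set of
$d\in D$ with $\app_d$ true in $Q$. The truth of (\ref{r3}) and (\ref{r4})
at $(Q,I)$ depends on $I$ only through $x_d$. As $Q$ is nonempty, both are
true whenever $x_d=y_d$. Hence $(G,y)$ is a schedule and $Q=Q_{G,y}$. By
(\ref{clock}), and since $E_t$ grows with $t$, the schedule is correct.

Conversely, let $(G,y)$ be correct. In $Q_{G,y}$, the formula $\app_d$ is
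true exactly for $d\in G$, and the reduct of (\ref{r1}) says that
$x_d=y_d$. By (\ref{clock}), formulas (\ref{r3}) and (\ref{r4}) are true
whenever $x_d=y_d$. So $Q_{G,y}$ is a consistent expansion.

{\em Correct schedules and extensions.} If $(G,y)$ is correct, then
ordering $G$ by end times shows that it is grounded. So $E$ is an
extension. It remains to show that every consistent extension $E$ comes
from exactly one correct schedule. The set $G$ is determined by $E$.

For existence, call $y$ {\em feasible} if $(G,y)$ is a schedule and
$\alpha_d\in E_{y_d\eps_d}$ for all $d\in G$. Take a grounded ordering of
$G$. Start the first default at time $0$, and each later default $d$ at
the first multiple of $\eps_d$ by which its predecessor has ended. Each
$d$ adds at most $2\eps_d$ to the total time, so by (\ref{kraft}) all
defaults end by time $1/2$. Thus a feasible $y$ exists. Choose one with
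$\sum_d y_d$ least. If $y_d>0$ and $\alpha_d\in E_{(y_d-1)\eps_d}$, we can
lower $y_d$ by one. This can only enlarge the theories $E_t$, so it
preserves feasibility, contrary to the choice of $y$. Hence $(G,y)$ is
correct.

For uniqueness, let $(G,y)$ and $(G,\bar y)$ be different correct
schedules, with theories $E_t$ and $\bar E_t$. Among the defaults with
$y_d\neq\bar y_d$, choose one for which $t=\min(y_d,\bar y_d)\eps_d$ is
least, and assume that $y_d<\bar y_d$. A default that ends by time $t$
under $y$ starts before $t$, so it has the same starting time under
$\bar y$. Thus $\alpha_d\in E_t\subseteq\bar E_t$, which contradicts the
minimality of $\bar y_d$.

{\em The inconsistent case.} Every $\rho(d)$ is true at $(\emptyset,I)$.
So $\emptyset$ is an expansion if and only if $W$ is inconsistent. When
all defaults have a justification, this is also the condition for the
inconsistent theory to be an extension.
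\end{proof}

\section{DISCUSSION AND FUTURE WORK}

The following table summarizes the rule-by-rule translations of
propositional default logic into Moore's logic. The first row is due to
Gottlob \cite{go95} and Janhunen \cite{ja99}. The last row concerns
consistent extensions of theories with finitely many defaults.

\begin{center}
\begin{tabular}{llll}
\hline
facts & auxiliary atoms & correspondence & size\\
\hline
unchanged & allowed & one-to-one & impossible\\
translated & none & identity & exponential, necessarily\\
written twice & allowed & one-to-one & polynomial\\
\hline
\end{tabular}
\end{center}

Default logic is thus a fragment of autoepistemic logic in two senses. In
the sense of \cite{dmt00}, one keeps Konolige's translation and changes
the semantics. In the sense of this paper, one keeps Moore's semantics and
changes the translation. In the second sense the fragment is proper, since
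$\{Kp\supset p\}$ has two comparable expansions, whereas distinct
extensions are incomparable. Our translations are codings, and they do not
replace Konolige's formula as an account of what a default means. They
show what can be expressed one rule at a time, and at what cost.

Several questions remain. Theorem \ref{poly} assumes that $D$ is finite,
because infinitely many starting times need not be well ordered. We do not
know whether a polynomial rule-by-rule translation can be one-to-one for
all theories, or whether Theorem \ref{family} has a polynomial version. We
have proved Theorem \ref{md} only for finite theories. Finally, the clock
construction relies on derivations that proceed one rule at a time. It
would be interesting to know whether disjunctive default logic or
nonmonotonic {\bf S4F} has a polynomial rule-by-rule translation into
Moore's logic.

\begin{thebibliography}{99}

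\bibitem{bd94} R. Ben-Eliyahu and R. Dechter. Propositional semantics for
disjunctive logic programs. {\em Annals of Mathematics and Artificial
Intelligence}, 12:53--87, 1994.

\bibitem{be96} P. A. Bonatti and T. Eiter. Querying disjunctive databases
through nonmonotonic logics. {\em Theoretical Computer Science},
160:321--363, 1996.

\bibitem{dmt00} M. Denecker, V. W. Marek and M. Truszczy\'nski. Uniform
semantic treatment of default and autoepistemic logics. In {\em
Proceedings of KR 2000}. arXiv:cs/0002002.

\bibitem{dmt11} M. Denecker, V. W. Marek and M. Truszczy\'nski. Reiter's
default logic is a logic of autoepistemic reasoning and a good one, too.
arXiv:1108.3278, 2011.

\bibitem{glpt91} M. Gelfond, V. Lifschitz, H. Przymusi\'nska and
M. Truszczy\'nski. Disjunctive defaults. In {\em Proceedings of KR 1991}.

\bibitem{go95} G. Gottlob. Translating default logic into standard
autoepistemic logic. {\em Journal of the ACM}, 42:711--740, 1995.

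\bibitem{ja99} T. Janhunen. On the intertranslatability of non-monotonic
logics. {\em Annals of Mathematics and Artificial Intelligence},
27:79--128, 1999.

\bibitem{ja06} T. Janhunen. Some (in)translatability results for normal
logic programs and propositional theories. {\em Journal of Applied
Non-Classical Logics}, 16:35--86, 2006.

\bibitem{ke95} A. S. Kechris. {\em Classical Descriptive Set Theory}.
Springer, 1995.

\bibitem{ko88} K. Konolige. On the relation between default and
autoepistemic logic. {\em Artificial Intelligence}, 35:343--382, 1988.

\bibitem{lb07} P. Liberatore. Bijective faithful translations among
default logics. arXiv:0707.3781, 2007.

\bibitem{li94} V. Lifschitz. Minimal belief and negation as failure.
{\em Artificial Intelligence}, 70:53--72, 1994.

\bibitem{ls92} F. Lin and Y. Shoham. A logic of knowledge and justified
assumptions. {\em Artificial Intelligence}, 57:271--289, 1992.

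\bibitem{mt89} W. Marek and M. Truszczy\'nski. Relating autoepistemic and
default logics. In {\em Proceedings of KR 1989}.

\bibitem{mt93} V. W. Marek and M. Truszczy\'nski. {\em Nonmonotonic Logic:
Context-Dependent Reasoning}. Springer, 1993.

\bibitem{mc82} D. McDermott. Nonmonotonic logic II: nonmonotonic modal
theories. {\em Journal of the ACM}, 29:33--57, 1982.

\bibitem{md80} D. McDermott and J. Doyle. Non-monotonic logic I.
{\em Artificial Intelligence}, 13:41--72, 1980.

\bibitem{mo85} R. C. Moore. Semantical considerations on nonmonotonic
logic. {\em Artificial Intelligence}, 25:75--94, 1985.

\bibitem{od14} R. O'Donnell. {\em Analysis of Boolean Functions}.
Cambridge University Press, 2014.

\bibitem{re80} R. Reiter. A logic for default reasoning. {\em Artificial
Intelligence}, 13:81--132, 1980.

\bibitem{sc96} G. Schwarz. On embedding default logic into Moore's
autoepistemic logic. {\em Artificial Intelligence}, 80:349--359, 1996.

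\bibitem{sh90} G. Shvarts. Autoepistemic modal logics. In {\em Proceedings
of TARK 1990}.

\bibitem{tr91} M. Truszczy\'nski. Modal interpretations of default logic.
In {\em Proceedings of IJCAI 1991}.

\end{thebibliography}

\end{document}
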